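\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Existing Result}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Computational-Statistical Runtime\\ for Estimating $W_2^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared Wasserstein distance between two distributions usually has to be estimated from samples. Jacobs and Phillips showed that for $\alpha$-H\"older densities on $(0,1)^d$, bounded above and below, expected error $\eps$ is attainable in time $\eps^{-\max(2,\frac{d+1+o(1)}{1+\alpha})}$, sampling included. Their proof rests on boundary regularity of the Brenier map and on a sampling bound derived from the metric entropy of convex functions. We give a short proof that needs neither. We split each sample among the corners of its grid cell in a way that preserves its mean. One telescoping estimate for convex functions then controls both the discretization error and the sampling error. The proof needs only bounded densities, and it improves the denominator $1+\alpha$ to $2$.
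\end{abstract}

\section{Introduction}

Many procedures in statistics and machine learning compare two distributions $P,Q$ that can be seen only through samples. A common measure of their difference is
\[
W_2^2(P,Q) := \inf_{\gamma\in\Pi(P,Q)} \int \|x-y\|^2\, d\gamma(x,y),
\]
where $\Pi(P,Q)$ denotes the couplings of $P$ and $Q$ and $\|\cdot\|$ is the Euclidean norm. More samples give a better estimate but a larger transport problem. \citet{JP} account for both effects with the following notion.

\begin{definition}[Computational-Statistical Runtime (CSR)]
Let each independent draw from $P$ or $Q$ cost $O(1)$ time. An algorithm has CSR $O(T(\eps))$ if, given $0<\eps<1$, it runs in time $O(T(\eps))$ and returns a number $\hat A(\eps)$ with $\E|\hat A(\eps)-W_2^2(P,Q)|\le\eps$.
\end{definition}

Their main theorem \citep[Theorem 4.1]{JP} gives the CSR in the second row of Table~\ref{tab:csr}. This paper proves it by a simpler route, which also yields the third row.

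\paragraph{Related Work.}
\citet{JP} draw samples, move each one to the center of its cell in a grid of width $h$, and solve the resulting transport problem exactly. Most of their proof goes into showing that the move changes $W_2^2$ by $O(h^{1+\alpha})$. They treat the two signs of the error with separate couplings, and one sign uses the global regularity of optimal maps due to \citet{CT}. For the sampling error they quote \citet[Theorem 2]{Chizat}, whose proof combines chaining with Bronshtein's entropy bound. For the exact solve they run the flow algorithm of \citet{Brand} on the layered network of \citet{Auricchio}. We keep their three-phase plan and their solve step.

Our other ingredients also have precedents. Reducing $W_2^2$ to convex Lipschitz test functions is the first step of \citet{Chizat}. Splitting mass so as to preserve its mean is known as linear binning \citep{HW} or dual quantization \citep{PW}. That a Lipschitz convex function behaves on average like a twice differentiable one has been used in quadrature \citep{KNP} and in entropic transport \citep[Lemma 3.6]{CPT}, and our Lemma~\ref{lem:gap} is a finite-difference form of this idea. Our sum over scales follows the pattern of the dyadic and wavelet arguments of \citet{WB} and \citet{NWB}.

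The closest work on the discretization is by \citet{BH}, who apply linear binning to optimal transport. Proposition 3.1 of their preprint states an $O(h^2)$ error for arbitrary marginals. However, one half of its proof uses a transport plan that need not be nonnegative, and the bound fails without a hypothesis on the marginals (Section~\ref{sec:general}). We show that bounded densities suffice. \citet{Maggioni} obtains a second-order bound for a multiscale scheme under a quadratic growth condition on the reduced costs.

\begin{table}[t]
\centering
\caption{CSRs for $W_2^2$ on the unit cube, with $\eps^{-o(1)}$ factors suppressed. Here $0<\alpha<1$.}
\label{tab:csr}
\smallskip
\small
\begin{tabular}{llccc}
\toprule
Source & Assumption & $\R^d$ & $\R^2$ & $\R^3$\\
\midrule
\citet{JP} & none & $\eps^{-(d+1)}$ & $\eps^{-3}$ & $\eps^{-4}$\\
\citet{JP} & $(\alpha,C)$-controlled & $\eps^{-\max(2,\frac{d+1}{1+\alpha})}$ & $\eps^{-\max(2,\frac{3}{1+\alpha})}$ & $\eps^{-\frac{4}{1+\alpha}}$\\
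\midrule
\textbf{Theorem~\ref{thm:main}} & $C$-bounded & $\eps^{-\max(2,\frac{d+1}{2})}$ & $\eps^{-2}$ & $\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
The proof turns on one observation. If the sketch preserves the mean of each point, its error on a convex test function is nonnegative at every point. There is then no cancellation to protect, so the density may be replaced by its upper bound. What remains is at most the integral of a second difference, which telescopes.

In Section~\ref{sec:error} this gives a two-sided $O(h^2)$ discretization bound, and the same estimate, used at every dyadic scale, gives the sampling bound. Section~\ref{sec:solve} proves the reduction to minimum-cost flow, and Section~\ref{sec:csr} assembles the algorithm. We quote only Kantorovich duality and the general-purpose flow algorithm that \citet{JP} also quote. Appendix~\ref{app:center}, which the main proof does not need, recovers their $O(h^{1+\alpha})$ bound for cell centers.

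\subsection{Preliminaries}

The dimension $d$ is fixed, $\Omega=[0,1]^d$, and $e_1,\dots,e_d$ is the standard basis. All distributions are on $\Omega$. We write $Pf=\int f\,dP$, and $\hat P_n$ is the empirical measure of $n$ independent draws from $P$. Arithmetic operations, including rounding down, take unit time.

\begin{assumption}
$P$ and $Q$ have densities $\mu,\nu\le C$ for a given constant $C$. We then call them \emph{$C$-bounded}.
\end{assumption}

\citet{JP} assume more. They call $P,Q$ \emph{$(\alpha,C)$-controlled} if in addition $\mu,\nu\ge 1/C$ on $(0,1)^d$ and the $\alpha$-H\"older seminorms of $\mu$ and $\nu$ sum to at most $C$. Below, $K$ denotes a constant that depends only on $d$ and $C$ and may change between occurrences.

\paragraph{Test functions.}
Let $\F$ be the set of convex $f:\R^d\to\R$ with $f(0)=0$ and
\[
0\le f(x+te_i)-f(x)\le t \qquad\text{for all } x\in\R^d,\ t\ge0,\ 1\le i\le d .
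\]
Such functions satisfy $0\le f\le d$ on $\Omega$. Put $\rho(P,P')=\sup_{f\in\F}|Pf-P'f|$.

\paragraph{Binning.}
For an integer $L\ge1$ and $h=1/L$, let $V_h=\{0,h,\dots,1\}^d$. For $v\in V_h$ and $x\in\Omega$ set
\[
w_v(x)=\prod_{i=1}^d \max\bigl(0,\,1-|x_i-v_i|/h\bigr).
\]
This is the probability of obtaining $v$ when the coordinates of $x$ are rounded to adjacent multiples of $h$, independently and without bias. So the weights $w_v(x)$ form a distribution with mean $x$ on the corners of a cell containing $x$. Define the \emph{interpolant} $I_hf=\sum_v f(v)w_v$ and the \emph{binned measure} $B_hP=\sum_v (Pw_v)\,\delta_v$. They are related by
\begin{equation}\label{eq:adjoint}
(B_hP)f=P(I_hf).
\end{equation}

\section{Error Bounds for the Grid Sketch}
\label{sec:error}

Our sketch of $P$ is $B_h\hat P_n$. In this section we bound its distance to $P$ in $\rho$. Duality shows that this is enough.

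\begin{result}[Kantorovich duality; {\citealp[Theorem 5.10]{Villani}}]\label{res:dual}
For continuous $\psi:\Omega\to\R$ let $\psi^c(x)=\min_{y\in\Omega}\{\|x-y\|^2-\psi(y)\}$. Then $W_2^2(P,Q)=\sup_\psi\,(P\psi^c+Q\psi)$ for all distributions $P,Q$ on $\Omega$.
\end{result}

\begin{lemma}\label{lem:stab}
For all distributions on $\Omega$, \ $|W_2^2(P,Q)-W_2^2(P',Q')|\le 4\rho(P,P')+4\rho(Q,Q')$.
\end{lemma}

\begin{proof}
The function $f_\psi(x)=\max_{y\in\Omega}\{\langle x,y\rangle+\frac12(\psi(y)-\|y\|^2)\}$ is a maximum of affine functions with slopes in $\Omega$, so it lies in $\F$ up to an additive constant. On $\Omega$ we have $\psi^c=\|\cdot\|^2-2f_\psi=2f_0-2f_\psi$. Hence $|P\psi^c-P'\psi^c|\le4\rho(P,P')$ for every $\psi$, and duality gives $|W_2^2(P,Q)-W_2^2(P',Q)|\le4\rho(P,P')$. Since $W_2^2$ is symmetric, $Q$ can then be replaced by $Q'$ in the same way.
\end{proof}

The next lemma is the main estimate of the paper.

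\begin{lemma}\label{lem:gap}
Let $f\in\F$. For each $x\in\Omega$ let $Z_x$ be a mean-zero random vector in $[-h,h]^d$, with law measurable in $x$. Then $r(x)=\E f(x+Z_x)-f(x)$ satisfies
\[
0\le r(x)\le \frac{dh}{2} \qquad\text{and}\qquad \int_\Omega r(x)\,dx\le \frac{(dh)^2}{2}.
\]
In particular, these bounds hold for $r=I_hf-f$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $r\ge0$. Let $t=dh$ and $\Delta_i(x)=f(x+te_i)-f(x)\in[0,t]$. For $z\in[-h,h]^d$, the point $x+z$ is the convex combination of the $2d$ points $x\pm te_i$ with weights $(1\pm z_i/h)/(2d)$. When $z=Z_x$, each weight has mean $1/(2d)$. So by convexity
\[
r(x)\le\frac1{2d}\sum_{i=1}^d\bigl[f(x+te_i)+f(x-te_i)-2f(x)\bigr]
=\frac1{2d}\sum_{i=1}^d\bigl[\Delta_i(x)-\Delta_i(x-te_i)\bigr].
\]
Each bracket is at most $t$, which proves the pointwise bound. With the other coordinates fixed, the integral of the $i$th bracket over $x_i\in[0,1]$ telescopes to
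\[
\int_{1-t}^{1}\Delta_i\,dx_i-\int_{-t}^{0}\Delta_i\,dx_i\le t^2 .
\]
Integrating over the other coordinates and summing over $i$ gives $\int_\Omega r\le t^2/2$. For the last claim, let $x+Z_x$ equal $v$ with probability $w_v(x)$.
\end{proof}

\begin{theorem}[Discretization error]\label{thm:disc}
If $P,Q$ are $C$-bounded, then $\rho(P,B_hP)\le Cd^2h^2/2$, and
\[
|W_2^2(B_hP,B_hQ)-W_2^2(P,Q)|\le 4Cd^2h^2 .
\]
\end{theorem}

\begin{proof}
Let $f\in\F$ and $r=I_hf-f$. By \eqref{eq:adjoint}, $(B_hP)f-Pf=\int_\Omega r\mu$. Since $r\ge0$ and $\mu\le C$, this lies between $0$ and $C\int_\Omega r\le Cd^2h^2/2$. The same holds for $Q$, and Lemma~\ref{lem:stab} gives the second claim.
\end{proof}

Using both bounds of Lemma~\ref{lem:gap} together, we can also control the sampling error.

\begin{lemma}[Sampling error]\label{lem:sample}
Let $P$ be $C$-bounded, let $h=2^{-J}$ for an integer $J\ge0$, and put $S=\sum_{j=0}^J2^{j(d-3)/2}$. Then $\E\,\rho(B_hP,B_h\hat P_n)\le KS/\sqrt n$.
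\end{lemma}

\begin{proof}
For $f\in\F$ write $I_hf=g_0+\dots+g_J$, where $g_0=I_1f$ and $g_j=I_{2^{-j}}f-I_{2^{-j+1}}f$ for $j\ge1$. By \eqref{eq:adjoint},
\[
\rho(B_hP,B_h\hat P_n)\le\sum_{j=0}^J\,\sup_{f\in\F}|(\hat P_n-P)g_j| .
\]
For $r=I_{2^{-j}}f-f$, Lemma~\ref{lem:gap} gives $P(r^2)\le C\,(\sup r)\int_\Omega r\le K2^{-3j}$. Also $0\le g_0\le d$. Hence $\|g_j\|_{L^2(P)}\le K2^{-3j/2}$ for all $j\ge0$.

Whatever $f$ is, $g_j$ lies in the span $H_j$ of the functions $w_v$ of the grids in its definition. Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of $H_j$ in $L^2(P)$, so that $D\le K2^{jd}$. (The $P$-null functions in $H_j$ form a finite-dimensional space, so almost surely they all vanish on the sample.) Expanding $g_j$ in this basis and applying Cauchy--Schwarz,
\[
\sup_{f\in\F}|(\hat P_n-P)g_j|\le K2^{-3j/2}\Bigl(\sum_{a=1}^D\bigl((\hat P_n-P)\phi_a\bigr)^2\Bigr)^{1/2}.
\]
Each square has expectation $\operatorname{Var}_P(\phi_a)/n\le1/n$. So the right side has expectation at most $K2^{-3j/2}\sqrt{D/n}\le K2^{j(d-3)/2}/\sqrt n$. Now sum over $j$.
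\end{proof}

\section{Exact Computation on the Grid}
\label{sec:solve}

This section follows \citet[Section 3]{JP}. The network is that of \citet{Auricchio}, and we include the short proof that it is correct.

\begin{result}[\citealp{Brand}]\label{res:flow}
On a directed graph with $m$ arcs whose demands, capacities and costs are integers bounded by a polynomial in $m$, an exact minimum-cost flow can be found deterministically in time $m^{1+o(1)}$.
\end{result}

\begin{lemma}\label{lem:solve}
Let $P',Q'$ be distributions on $V_{1/L}$ whose masses are multiples of $1/k$, for an integer $k\le L^{O(1)}$. Then $W_2^2(P',Q')$ can be computed in time $L^{d+1+o(1)}$.
\end{lemma}

\begin{proof}
Take nodes $(i,v)$ for $0\le i\le d$ and $v\in V_{1/L}$. Whenever $u$ and $v$ agree outside coordinate $i$, add an arc from $(i-1,u)$ to $(i,v)$ with capacity $k$ and cost $L^2(u_i-v_i)^2$. Give $(0,x)$ supply $kP'(\{x\})$ and give $(d,y)$ demand $kQ'(\{y\})$. There are $d(L+1)^{d+1}$ arcs, and all data are integers at most $\max(k,L^2)$.

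Exactly one path joins $(0,x)$ to $(d,y)$. It changes the coordinates in order and costs $L^2\|x-y\|^2$. A coupling $\gamma$ gives a feasible flow by sending $k\gamma(x,y)$ along this path. Conversely, the network is acyclic, so every feasible flow decomposes into such paths, and the path weights divided by $k$ form a coupling. The minimum cost is therefore $kL^2W_2^2(P',Q')$, and Existing Result~\ref{res:flow} computes it.
\end{proof}

\section{The CSR Algorithm for \texorpdfstring{$W_2^2$}{W2 squared}}
\label{sec:csr}

We now combine the error bounds with the exact solver.

\begin{theorem}\label{thm:main}
Fix $d$ and $C$. For $C$-bounded distributions $P,Q$ on $[0,1]^d$, the quantity $W_2^2(P,Q)$ can be estimated with CSR
\[
O(\eps^{-2})\quad\text{if } d\le2, \qquad\qquad \eps^{-\frac{d+1+o(1)}{2}}\quad\text{if } d\ge3 .
\]
\end{theorem}

\begin{proof}
Let $L=1/h=2^J$, with $J\ge1$ chosen below, and let $S$ be as in Lemma~\ref{lem:sample}.

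\textbf{Sample.} Draw $n=\lceil L^4S^2\rceil$ points from each of $P$ and $Q$.

\textbf{Sketch.} Form $B_h\hat P_n$, which takes $O(1)$ updates per sample. Round each of its masses down to a multiple of $1/k$, where $k=L^2(L+1)^d$, and put the leftover mass at the origin. Call the result $P'$, and build $Q'$ in the same way.

\textbf{Solve.} Return $\hat A(\eps)=W_2^2(P',Q')$, computed by Lemma~\ref{lem:solve}.

The rounding moves mass at most $h^2$, so $\rho(B_h\hat P_n,P')\le dh^2$. With Theorem~\ref{thm:disc} and Lemma~\ref{lem:sample}, the triangle inequality gives
\[
\E\,\rho(P,P')\le \frac{Cd^2h^2}{2}+\frac{KS}{\sqrt n}+dh^2\le Kh^2,
\]
and likewise for $Q$. By Lemma~\ref{lem:stab}, $\E|\hat A(\eps)-W_2^2(P,Q)|\le Kh^2$. Choose the least $J\ge1$ for which this bound is at most $\eps$. Then $L=\Theta(\eps^{-1/2})$.

The running time is $O(n)+L^{d+1+o(1)}$. Summing the geometric series $S$ shows that $n$ is $O(L^4)$ for $d\le2$, $O(L^4\log^2L)$ for $d=3$, and $O(L^{d+1})$ for $d\ge4$. The total is thus $O(L^4)$ for $d\le2$ and $L^{d+1+o(1)}$ for $d\ge3$.
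\end{proof}

\begin{corollary}[{\citealp[Theorem 4.1]{JP}}]
Fix $d$, $C>1$ and $0<\alpha<1$. For $(\alpha,C)$-controlled distributions $P,Q$ on $(0,1)^d$, the quantity $W_2^2(P,Q)$ can be estimated with CSR
\[
O\Bigl(\eps^{-\max\left(2,\frac{d+1+o(1)}{1+\alpha}\right)}\Bigr).
\]
\end{corollary}

\begin{proof}
Such distributions are $C$-bounded, and $1+\alpha<2$.
\end{proof}

A reader willing to quote \citet[Theorem 2]{Chizat}, as Jacobs and Phillips do, can skip Lemma~\ref{lem:sample} and the rounding of masses. For any two distributions on $\Omega$, that theorem bounds the expected error of the empirical $W_2^2$ by $O(n^{-\min(1/2,\,2/d)})$, with an extra factor $\log n$ when $d=4$. Sending each sample $x$ to one random vertex $v$, with probability $w_v(x)$, produces independent draws from $B_hP$ and $B_hQ$. Theorem~\ref{thm:disc} and Lemma~\ref{lem:solve}, with $k=n$, then give the same CSR.

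\subsection{Case of Arbitrary Distributions}
\label{sec:general}

Without a density bound, the pointwise half of Lemma~\ref{lem:gap} still applies. It gives $\rho(P,B_hP)\le dh/2$ and $\|g_j\|_{L^2(P)}=O(2^{-j})$, so Lemma~\ref{lem:sample} holds with $S=\sum_{j=0}^J2^{j(d-2)/2}$. Run the algorithm with $L=\Theta(1/\eps)$ and $n=\lceil L^2S^2\rceil=O(L^{d+1})$. This gives CSR $\eps^{-(d+1+o(1))}$, the first row of Table~\ref{tab:csr}.

In this generality the discretization error can be of order $h$. Take $d=1$, $P=\delta_{h/2}$ and $Q=\frac12(\delta_0+\delta_1)$. Then $B_hP=\frac12(\delta_0+\delta_h)$ and $B_hQ=Q$, so
\[
W_2^2(P,Q)-W_2^2(B_hP,B_hQ)=\Bigl(\frac12-\frac h2+\frac{h^2}4\Bigr)-\frac{(1-h)^2}{2}=\frac h2-\frac{h^2}4 .
\]

\section{Limitations}

We have simplified the error analysis but not the flow solver. Existing Result~\ref{res:flow} is a deep theorem, and it is the source of the $o(1)$ in the exponent both here and in \citet{JP}. We make no claim about practical speed, and the constants grow exponentially with $d$. For $d\ge3$, Lemma~\ref{lem:sample} calls for more samples than the bound of \citet{Chizat}, although this does not change the stated CSR.

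\appendix

\section{Discretization Error for Cell Centers}
\label{app:center}

Lemma~\ref{lem:gap} also handles the original sketch. Let $G_h$ send each point to the center of its cell, and let $G_h\#P$ be the image of $P$ under this map.

\begin{theorem}[{\citealp[Theorem 2.3]{JP}}]
If $P,Q$ are $(\alpha,C)$-controlled and $1/h$ is a positive integer, then
\[
|W_2^2(G_h\#P,G_h\#Q)-W_2^2(P,Q)|\le Kh^{1+\alpha}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stab} and symmetry, it suffices to show that $|\int_\Omega(f-f\circ G_h)\,\mu|\le Kh^{1+\alpha}$ for all $f\in\F$. We have $|f-f\circ G_h|\le dh$ and $|\mu-\mu\circ G_h|\le Kh^\alpha$. So replacing $\mu$ by $\mu\circ G_h$ changes the integral by at most $Kh^{1+\alpha}$.

Let $X$ be uniform on a cell with center $c$. Let $Z$ be independent of $X$ and uniform on $\{-h/2,h/2\}^d$, and put $r(x)=\E f(x+Z)-f(x)$. Both $X+Z$ and $2X-c$ are uniform on the cube of side $2h$ centered at $c$. Since $X$ has mean $c$ and is the midpoint of $c$ and $2X-c$, convexity gives
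\[
0\le\E f(X)-f(c)\le\E f(2X-c)-\E f(X)=\E\, r(X).
\]
Multiply by $h^d\mu(c)\le Ch^d$ and sum over the cells. By Lemma~\ref{lem:gap},
\[
0\le\int_\Omega(f-f\circ G_h)\,(\mu\circ G_h)\le C\int_\Omega r\le Kh^2\le Kh^{1+\alpha}. \qedhere
\]
\end{proof}

This argument does not use the lower bound on the densities, and it also covers $\alpha=1$.

\end{document}
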